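# Beyond the task-preserving manifold: a complete short-horizon classification of rectified recurrent networks, and when synaptic balancing is optimal among networks of every size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic balancing is a local plasticity rule that lowers the synaptic cost of a recurrent network by rescaling its neurons, which leaves its input-output map unchanged. We ask which other networks compute the same map, and whether any of them does better. We consider continuous-time rate networks with a homogeneous nonlinearity and no biases, started at rest. With no assumption on weights, wiring or size, we prove that two such networks agree on some time horizon if and only if their minimal cores are linearly isomorphic. The classification holds on all horizons when no neuron needs a minimum delay to take both signs. We apply it to irredundant networks, a class that contains almost every weight configuration and also networks in which most neurons receive no input. In this class, every smooth task-preserving plasticity rule moves the recurrent weights by a diagonal Lax flow. If the network is also strongly connected, synaptic balancing attains the least recurrent $\ell_p$ cost, for $0<p\le2$, among exactly equivalent networks of every size. The same holds for noise sensitivity in rectified linear networks without autapses whose neurons are below threshold at least as often as above it, against competitors without delayed sign changes. Finally, delays create a new symmetry: in an eight-neuron network, a local rule shifts the firing of one neuron in time and changes the spectrum, yet preserves every output.

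## 1 Introduction

Very different synaptic weights can produce the same behavior [2]. This freedom is an obstacle to inferring a circuit from its function. It is also a resource for the circuit, which can reorganize without losing what it has learned. Stock, Harvey, Ocko and Ganguli [1] showed one way to use it. In a network with a homogeneous nonlinearity, the inputs of a neuron can be scaled down and its outputs scaled up. Their rule, synaptic balancing, uses only local information to find the rescaling that is least sensitive to noise.

That optimum is taken over rescalings alone, a family called the task-preserving manifold. Two questions remain. Which networks, of any size, compute the same function as a given one? And can any of them improve on the balanced network, for instance by adding neurons or distributing the computation differently?

Our main contribution answers the first question for all networks on short horizons. It answers it on all horizons when no neuron needs a minimum delay to take both signs. We then answer the second question for strongly connected networks without redundant neurons. For $\ell_p$ costs with $p\le2$, and under further conditions for noise sensitivity, no exactly equivalent network improves on the local rule.

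The key idea is that homogeneity lets us shrink any input history and place it in front of another. A faint trace of the first history survives a brief second one almost unchanged, however strong the second is. It follows that the states reachable in a short time fill an open piece of a *linear* subspace. Applied to two networks running side by side, this turns equality of their outputs into linear equations on their weights.

The classification is a counterpart of Kalman's theorem for linear systems [3]. Realization theory for nonlinear systems [4] assumes smoothness and gives a nonlinear isomorphism. The theory of switched linear systems [8] treats the switching as an external signal. The closest result for recurrent networks is that of Albertini and Sontag [6], who showed that function determines the weights up to signs and relabeling. Their hypotheses exclude homogeneous nonlinearities and require a generic direct input to each neuron.

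For feedforward rectified networks, the shallow case is classified [9, 10]. Deep networks can be identifiable on open sets of weights but also have hidden symmetries, even when minimal [11–13], and their equivalence has been described by logical rewriting [14]. Work on weight balancing minimizes over rescalings [1, 15–17], while minimal norms over all widths are known for shallow networks [18]. We know of no earlier classification of rectified recurrent networks without genericity assumptions, and no earlier proof that balancing is optimal across sizes.

### 1.1 Outline of this paper

In §2 we describe the reachable states, and in §3 we deduce the classification. In §4 we show that any network equivalent to an irredundant one contains copies of its neurons. In §5 we use these copies to prove the optimality of balancing. In §6 we turn to neurons that take both signs only after a delay. The longer proofs are in the appendices.

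## 2 States reachable in a short time fill an open piece of a linear subspace

### 2.1 Recurrent network model

We use the model of [1], with time measured in units of the neural time constant. A network $\mathcal W=(W^{\rm in},J,W^{\rm out})$ of $N$ neurons obeys

$$\dot x=-x+J\phi(x)+W^{\rm in}u,\qquad y=W^{\rm out}x,\qquad x(0)=0. \tag{1}$$

Inputs are arbitrary piecewise continuous functions. Every nonlinear, positively homogeneous $\phi$ has the form

$$\phi(x)=\alpha x+\beta|x|,\qquad \beta\neq0,$$

and the rectifier is the case $\alpha=\beta=\tfrac12$. Networks that we compare share $\phi$ and their numbers of inputs and outputs, but may differ in size.

Two networks are *equivalent* if their outputs agree for all inputs at all times. They are *short-horizon equivalent* if there is a $T>0$ such that their outputs agree on $[0,T]$ for all inputs. For $h\in\mathbb R^N$ and $H=\operatorname{diag}h$, the rescaling

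$$\pi_h\mathcal W=(e^{-H}W^{\rm in},\;e^{-H}Je^{H},\;W^{\rm out}e^{H})$$

is equivalent to $\mathcal W$ [1, Prop. 1].

It is convenient to work in a larger class. A *system* is

$$\dot x=F(x)+Bu,\qquad y=Ox,\qquad F(x)=Ax+\sum_k d_k\,|\ell_kx|, \tag{2}$$

with finitely many vectors $d_k$ and linear functionals $\ell_k$. A network is the system with $A=-I+\alpha J$, $d_k=\beta Je_k$ and $\ell_kx=x_k$. Two systems driven by a common input form one *joint system*.

### 2.2 Switching neurons

Let $R_T$ be the set of states reachable from rest at time $T$. It is closed under positive scaling. It grows with $T$, because the system can wait at rest.

A functional is *switching* if it takes both signs on $R_T$ for every $T>0$. Neuron $k$ is switching if $x_k$ is. If $\ell_k$ is not switching, then $|\ell_kx|=\pm\ell_kx$ on $R_T$, with a fixed sign, for small $T$. Making these substitutions in $F$ gives

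$$F^\sharp(x)=A^\sharp x+\sum_{k\ \text{switching}}d_k|\ell_kx|.$$

On a short horizon, $F$ and $F^\sharp$ have the same trajectories from rest.

A system is *prompt* if each non-switching $\ell_k$ is nonnegative on all the sets $R_T$, or nonpositive on all of them. We then use those signs in $F^\sharp$, and the trajectories agree for all time.

Under a constant input $v$, a network satisfies

$$x(t)=t\,W^{\rm in}v+\tfrac{t^2}{2}\big(\rho(v)-W^{\rm in}v\big)+O(t^3),\qquad \rho(v)=J\phi(W^{\rm in}v). \tag{3}$$

So neuron $i$ is switching if it has a nonzero input weight, or if $\rho_i$ takes both signs. In particular, a network is prompt if all its neurons receive input.

### 2.3 The reachable subspace

The spans of the sets $R_T$ are nested, so they equal a fixed subspace $V$ for all small $T$. We call $V$ the *reachable subspace*. A priori, $R_T$ could be a curved or folded set of lower dimension inside $V$. Our first theorem excludes this.

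**Theorem 1.** *For every system (2) and all sufficiently small $T>0$:*

*(a) $R_T$ has nonempty interior relative to $V$;*

*(b) this interior meets the kernel of every switching functional.*

The proof is in Appendix A. We combine the theorem with the familiar fact that kinks along different hyperplanes cannot cancel (compare [9]).

**Lemma 1.** *Let $\ell_1,\dots,\ell_r$ be nonzero, pairwise non-proportional functionals on a finite-dimensional space, and let $\ell_0$ be any functional. Suppose that $\ell_0+\sum_j\gamma_j|\ell_j|=0$ on an open set $\Omega$. Then $\gamma_j=0$ whenever $\Omega$ meets $\ker\ell_j$.*

*Proof.* Choose a point of $\Omega\cap\ker\ell_j$ outside the kernels of the other $\ell_i$, $i\ge1$. Every term except $\gamma_j|\ell_j|$ is differentiable there. ∎

Group the switching indices into *classes* of functionals that are proportional on $V$. For each class $K$ fix a representative $\ell_K$, so that $\ell_k=\lambda_k\ell_K$ on $V$ for $k\in K$.

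**Proposition 1.** *The subspace $V$ contains the range of $B$, satisfies $A^\sharp V\subset V$, and contains*

$$d_K=\sum_{k\in K}|\lambda_k|\,d_k$$

*for every class $K$. It is the smallest subspace that contains the range of $B$ and is mapped into itself by $F^\sharp$.*

*Proof.* Take $T$ small and $x\in R_T$, and continue the trajectory with a constant input $v$. It stays in $V$ for a while, so $F^\sharp(x)+Bv\in V$. Taking $x=0$ gives the first claim.

Let $\psi$ be a functional vanishing on $V$. Taking $v=0$ gives

$$\psi A^\sharp x+\sum_K(\psi d_K)\,|\ell_Kx|=0\quad\text{on }R_T.$$

By Theorem 1 and Lemma 1, every $\psi d_K$ is zero. Then $\psi A^\sharp$ vanishes on an open subset of $V$, and hence on $V$. This proves the next two claims, and shows that $F^\sharp(V)\subset V$.

Any subspace with the two properties in the last claim contains all trajectories of $F^\sharp$ from rest, and therefore contains $V$. ∎

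In particular, a prompt system never leaves $V$.

## 3 A minimal core classifies all networks on short horizons

### 3.1 The core of a network

Call a subspace $Z$ of the state space of (2) *hidden* if

$$OZ=0,\qquad AZ\subset Z,\qquad\text{and for each }k,\quad \ell_kZ=0\ \text{ or }\ d_k\in Z.$$

A related condition governs observability in sigmoidal networks [7]. Sums of hidden subspaces are hidden, so there is a largest one.

The *core* of a network is obtained in three steps.

1. Replace $F$ by $F^\sharp$.
2. Restrict to $V$, and merge each class into the single term $d_K|\ell_Kx|$. Proposition 1 shows that this is a system on $V$.
3. Take the quotient by the largest hidden subspace $Z$. Terms with $d_K\in Z$ disappear. The others have $\ell_KZ=0$ and descend to the quotient.

The core is a system of the form (2). It has the same output as the network on a short horizon, and on all horizons if the network is prompt. It is also *reduced*, by which we mean that:

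- its functionals are switching and pairwise non-proportional;
- its reachable subspace is its whole state space;
- it has no nonzero hidden subspace.

The last property holds because the preimage in $V$ of a hidden subspace of $V/Z$ is hidden.

Two systems are *isomorphic* if some invertible linear map $M$ satisfies $F_2(Mx)=MF_1(x)$, $B_2=MB_1$ and $O_2M=O_1$.

### 3.2 Classification

**Theorem 2.** *Two networks, with arbitrary weights and sizes, are short-horizon equivalent if and only if their cores are isomorphic. If both are prompt, this holds if and only if they are equivalent.*

*Proof.* Isomorphic systems have the same outputs. It therefore suffices to show that two reduced systems that agree on a short horizon are isomorphic.

Let $V$ be the reachable subspace of their joint system. It projects onto each of the two state spaces, and $O_1x_1=O_2x_2$ on $V$. Because the projections are onto, two functionals of the same system are never proportional on $V$. Each class thus consists either of a single functional or of one functional from each system.

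Put $Z=\{z:(0,z)\in V\}$. Then $O_2Z=0$, and $A_2Z\subset Z$ by Proposition 1. Consider a term $d|\ell x_2|$ of the second system. If $\ell$ shares its class with a functional of the first system, then $\ell Z=0$. If it is alone in its class, Proposition 1 gives $(0,d)\in V$, so $d\in Z$. Hence $Z$ is hidden, and $Z=0$.

The same argument applies with the systems exchanged, so $V$ is the graph of an invertible linear map $M$. By Proposition 1, this graph is mapped into itself by the joint vector field and contains the range of the joint input matrix. These facts and the equality of outputs say that $M$ is an isomorphism. ∎

Every short-horizon redundancy is therefore accounted for by the three steps above. A neuron may fail to switch, activities may be linearly dependent, or a subspace may be hidden from the output.

### 3.3 Testing equivalence

Two networks are short-horizon equivalent exactly when $W^{\rm out}x-W'^{\rm out}x'$ vanishes on their joint reachable subspace. Suppose we know which neurons switch, and the signs of the others. We can then compute this subspace by starting from $U=\operatorname{range}B$ and repeatedly adding the span of $F^\sharp(U)$.

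By Lemma 1, that span is generated by $A^\sharp U$ and the merged vectors $d_K$, where classes are now formed from the switching functionals that are nonzero and proportional on $U$. The iteration stops within $N+N'$ rounds. In particular, when every neuron receives input, equivalence can be decided with polynomially many arithmetic operations and comparisons.

## 4 Irredundant networks are copied inside every equivalent network

### 4.1 Irredundant networks

Call a network *irredundant* if:

1. every neuron is switching;
2. no two neurons satisfy $x_i=\lambda x_j$, with $\lambda$ constant, for all inputs and times;
3. from every neuron a directed path, possibly of length zero, leads to a neuron $l$ with $W^{\rm out}Je_l\ne0$.

Such a network is prompt, so condition 2 says that no two coordinates are proportional on $V$. In a strongly connected network, condition 3 reduces to $W^{\rm out}J\neq0$.

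By (3), condition 2 holds if the functions $v\mapsto((W^{\rm in}v)_i,\rho_i(v))$ are pairwise non-proportional. Almost every weight configuration is therefore irredundant.

Most neurons may also lack input altogether. Take the rectifier, any fixed $W^{\rm out}\ne0$, and independent centered Gaussian entries in $J$. Give $m$ neurons one input channel each, and give the others no input. An undriven neuron switches as soon as its synapses from the driven neurons include both signs. The network is thus irredundant with probability at least $1-N2^{1-m}$.

**Proposition 2.** *Let $\mathcal W$ be irredundant, and let $\mathcal W'$ be any network that is short-horizon equivalent to it. There are disjoint nonempty sets $K_1,\dots,K_N$ of neurons of $\mathcal W'$, and nonzero numbers $\lambda_a$, such that for all $i,j$ and all $a\in K_i$,*

$$x'_a=\lambda_ax_i,\qquad W'^{\rm in}_{a\cdot}=\lambda_aW^{\rm in}_{i\cdot},\qquad \sum_{b\in K_j}J'_{ab}\,|\lambda_b|=\lambda_aJ_{ij}. \tag{4}$$

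*The first identity holds on a short horizon, and at all times if $\mathcal W'$ is prompt.*

*Proof.* Let $V$ be the joint reachable subspace. Let $K_j$ consist of the neurons $b$ with $x'_b=\lambda_bx_j$ on $V$ for some $\lambda_b\ne0$. By conditions 1 and 2, these sets are disjoint, and neuron $j$ together with $K_j$ forms a class. Proposition 1 gives

$$\Big(Je_j,\ \sum_{b\in K_j}|\lambda_b|\,J'e_b\Big)\in V. \tag{5}$$

For $a\in K_i$, the functional $x'_a-\lambda_ax_i$ vanishes on $V$. Applying it to the trajectories, to the joint input matrix and to (5) gives (4). If $\mathcal W'$ is prompt, then so is the joint system, which never leaves $V$.

It remains to show that each $K_j$ is nonempty. The output difference vanishes on (5), so $K_l\ne\emptyset$ whenever $W^{\rm out}Je_l\neq0$. By (4), if $K_i\neq\emptyset$ and $J_{ij}\neq0$, then $K_j\ne\emptyset$. Now follow the paths of condition 3 backwards. ∎

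### 4.2 Task-preserving plasticity is a Lax flow

Write $G=[\,J,\ W^{\rm in}]$. The range of $G$ is invariant under (1), so by Proposition 1 it is the reachable subspace of an irredundant network.

**Proposition 3.** *Let $\mathcal W$ be irredundant, with $N$ neurons.*

*(a) No smaller network is short-horizon equivalent to $\mathcal W$. A network $\mathcal W'$ of $N$ neurons is short-horizon equivalent to $\mathcal W$ if and only if, after relabeling, some invertible diagonal matrix $\Lambda$ satisfies*

$$W'^{\rm in}=\Lambda W^{\rm in},\qquad J'=\Lambda J|\Lambda|^{-1},$$

$$(W'^{\rm out}\Lambda-W^{\rm out})\,G=0,\qquad \alpha J(I-\operatorname{sgn}\Lambda)\,G=0.$$

*The two networks are then equivalent. If $\alpha\neq0$ and $G$ has rank $N$, these conditions say that $\mathcal W'=\pi_h\mathcal W$ for some $h$.*

*(b) Let $\mathcal W(s)$ be a $C^1$ path of networks equivalent to $\mathcal W(0)=\mathcal W$. Then $J(s)=e^{-H(s)}Je^{H(s)}$ for a $C^1$ path of diagonal matrices $H(s)$, and so*

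$$\frac{dJ}{ds}=\Big[J,\frac{dH}{ds}\Big].$$

*Proof.* (a) By Proposition 2, $\mathcal W'$ has at least $N$ neurons. If it has exactly $N$, each $K_j$ is a singleton. Then (4) gives the first two equations, and $x'=\Lambda x$ on a short horizon. The second equation implies

$$J'\phi(\Lambda x)=\Lambda J\big(\alpha\operatorname{sgn}(\Lambda)x+\beta|x|\big).$$

Hence $\Lambda x$ is the trajectory of $\mathcal W'$ exactly when $\alpha J(I-\operatorname{sgn}\Lambda)x=0$ along the trajectory $x$. The outputs then agree exactly when $(W'^{\rm out}\Lambda-W^{\rm out})x=0$. On every horizon the trajectories span the range of $G$, which proves both directions. For the last statement, condition 3 makes every column of $J$ nonzero, which forces $\Lambda>0$.

(b) Regard the activity of a neuron as a function of the input and of time. The activities $x_1,\dots,x_N$ span $N$ distinct lines in a finite-dimensional space of such functions. By (a), the activity of each neuron of $\mathcal W(s)$ is a nonzero point on one of these lines. It depends continuously on $s$, so it remains on its initial ray. Thus no relabeling occurs, and $\Lambda(s)=e^{-H(s)}$ is positive.

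Every neuron can be reached along synapses from a neuron that receives input, since otherwise its activity would vanish. Along such a path, the first two equations of (a) express $h_i(s)$ as a sum of logarithms of weight ratios. So $H$ is $C^1$. ∎

Diagonal Lax dynamics were proposed in [1] as a broad family of task-preserving rules. In irredundant networks they are the only smooth way to change the recurrent weights while preserving the input-output map, even for rules that are not local.

## 5 Balanced irredundant networks are optimal among networks of every size

### 5.1 A lower bound for all equivalent networks

Fix a task ensemble, meaning a probability distribution over inputs and times. The costs considered in [1] include

$$C_p=\sum_{ij}|J_{ij}|^p,\qquad C_\sigma=\sum_{ij}\sigma_j^2J_{ij}^2,\qquad S=\mathbb E\,\big\|{-I}+J\operatorname{diag}\phi'(x)\big\|_F^2,$$

where $\sigma_j^2=\mathbb E\,\phi'(x_j)^2$. The quantity $S$ is the noise sensitivity. For the rectifier we take $\phi'(0)=0$, so that $\sigma_j^2=\Pr(x_j>0)$. Rescaling does not change $\sigma_j^2$. If there are no autapses, meaning that every $J_{ii}=0$, then $S=C_\sigma+N$.

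We use the following result [1, Prop. 3 and §6.1]. For either $C_p$ or $C_\sigma$, suppose that the synapses of positive cost form a strongly connected graph. Then the cost of $\pi_h\mathcal W$ has a minimizer $h$, unique up to adding a constant, and synaptic balancing converges to it.

**Theorem 3.** *Let $\mathcal W$ be irredundant, and let $\mathcal W'$ be a network of any size that is short-horizon equivalent to it.*

*(a) For each $0<p\le2$ there is an $h$ with $C_p(\mathcal W')\ge C_p(\pi_h\mathcal W)$.*

*(b) Suppose that $\phi$ is the rectifier, that $\mathcal W'$ is prompt, and that $\Pr(x_j>0)\le\Pr(x_j<0)$ for every neuron of $\mathcal W$. Then there is an $h$ with $C_\sigma(\mathcal W')\ge C_\sigma(\pi_h\mathcal W)$. If $\mathcal W$ has no autapses, then also $S(\mathcal W')\ge S(\pi_h\mathcal W)$.*

*In each case, if the synapses of positive cost in $\mathcal W$ form a strongly connected graph, the limit of synaptic balancing is optimal among all such $\mathcal W'$. For $p<2$, every minimizer of $C_p$ then has the same magnitudes $|J_{ij}|$ as the balanced network, after relabeling and deleting neurons without recurrent synapses.*

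*Proof.* (a) Take the sets $K_i$ of Proposition 2, and define $h$ by $e^{-h_i}=\|\lambda_{K_i}\|_p$. For $a\in K_i$, equation (4) and the Cauchy–Schwarz inequality give

$$|\lambda_a||J_{ij}|\le\|J'_{a,K_j}\|_2\,\|\lambda_{K_j}\|_2\le\|J'_{a,K_j}\|_p\,\|\lambda_{K_j}\|_p,$$

because $\|\cdot\|_2\le\|\cdot\|_p$ for $0<p\le2$. Raising this to the power $p$ and summing over $a\in K_i$, we obtain

$$\sum_{a\in K_i,\ b\in K_j}|J'_{ab}|^p\ \ge\ |J_{ij}|^p\,e^{p(h_j-h_i)}. \tag{6}$$

The blocks $K_i\times K_j$ are disjoint, so summing over $i,j$ proves (a).

(b) Since $\mathcal W'$ is prompt, $x'_b=\lambda_bx_j$ at all times for $b\in K_j$. Hence $\sigma_b'^2$ equals $\Pr(x_j>0)$ or $\Pr(x_j<0)$, and in both cases it is at least $\sigma_j^2$. Multiplying (6), with $p=2$, by $\sigma_j^2$ and summing proves the claim for $C_\sigma$.

Now suppose that $\mathcal W$ has no autapses. By the same estimate, the blocks $K_i\times K_j$ with $i\neq j$ contribute at least $C_\sigma(\pi_h\mathcal W)$ to $S(\mathcal W')$. It remains to show that each diagonal block of the Jacobian has Frobenius norm at least $1$ in every state.

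If some $b\in K_j$ has zero gain, the block has the diagonal entry $-1$. Otherwise the block is $-I+J'_{K_jK_j}$. By (4) and $J_{jj}=0$, it then has the eigenvector $|\lambda_{K_j}|$ with eigenvalue $-1$. In both cases its norm is at least $1$, so $S(\mathcal W')\ge C_\sigma(\pi_h\mathcal W)+N$.

Optimality follows from the result quoted above. Finally, let $p<2$. If $|K_j|\ge2$, then $\|\lambda_{K_j}\|_2<\|\lambda_{K_j}\|_p$, so (6) is strict for every $i$ with $J_{ij}\neq0$, and such an $i$ exists. In a minimizer, therefore, each $K_j$ is a singleton and all weights outside the blocks vanish. Moreover, $h$ minimizes $C_p(\pi_h\mathcal W)$ and equality holds in (6). This determines the magnitudes. ∎

Thus the least recurrent weight-decay cost at which the function of $\mathcal W$ can be computed, over all sizes and wirings, is the value of a convex problem in $N$ variables. For strongly connected networks, a local rule solves that problem.

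### 5.2 The thresholds are sharp

*The exponent 2.* Replace each neuron by $k$ identical copies, and divide all recurrent and readout weights by $k$. The result is equivalent, and $C_p$ is multiplied by $k^{2-p}$. For $p>2$ the infimum over all sizes is zero.

*The activity condition.* Take the rectifier, $N=3$, $n=(1,-2,1)^{\mathsf T}$, and

$$W^{\rm in}=\begin{pmatrix}1&1\\1&2\\1&3\end{pmatrix},\qquad J=\mathbf 1n^{\mathsf T},\qquad W^{\rm out}=(1,0,0).$$

This network is irredundant and strongly connected. Its trajectories satisfy $n^{\mathsf T}x=0$, so $J\phi(x)=J\phi(-x)$. Hence $(-W^{\rm in},-J,-W^{\rm out})$ is equivalent, with activity $-x$. Let the task present the constant input $(1,0)$ with probability $q$, and $(-1,0)$ otherwise, observed at positive times. Reversing the signs multiplies the balanced value of $C_\sigma$ by $(1-q)/q$. This is an improvement for every $q>\frac12$.

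*Exact equivalence.* The iteration $\dot x^{(k+1)}=-x^{(k+1)}+J\phi(x^{(k)})+W^{\rm in}u$, with $x^{(0)}=0$, approximates (1) on bounded horizons by layered acyclic networks. Rescaling makes the recurrent cost of an acyclic network arbitrarily small. So Theorem 3 does not extend to approximations of unbounded size with unrestricted input and readout weights.

## 6 Delayed sign changes can create a new symmetry

We now consider networks that need not be prompt. If nothing is lost in passing to the core, delays cause no difficulty among networks of the same size.

**Proposition 4.** *Let $\mathcal W$ and $\mathcal W'$ be equivalent networks of $N$ neurons, and suppose that the core of $\mathcal W$ has dimension $N$.*

*(a) There is an invertible matrix $M$ with $x'=Mx$ for all inputs and times.*

*(b) Suppose also that $\alpha\ne0$, and that every neuron of $\mathcal W$ has an outgoing recurrent synapse and takes both signs on some $R_T$. Then $\mathcal W'=\pi_h\mathcal W$ for some $h$, up to relabeling.*

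*If both slopes $\alpha\pm\beta$ are nonzero, as for the leaky rectifier, then for any fixed nonzero $W^{\rm in}$ and $W^{\rm out}$ the core has dimension $N$ for almost every $J$.*

The proof is in Appendix B. In general, however, long horizons allow a symmetry that moves activity in time.

**Theorem 4.** *There is a family $\mathcal W_\theta$, $0.2\le\theta\le0.4$, of equivalent, strongly connected, rectified linear networks with eight neurons, one input and one output, with the following properties.*

*(a) Only two synapses depend on $\theta$. Both end on neuron 7, and they obey the local rule*

$$\frac{dJ_{74}}{d\theta}=-J_{75},\qquad \frac{dJ_{75}}{d\theta}=-J_{76}.$$

*(b) Increasing $\theta$ by $\Delta$ delays the firing rate of neuron 7 by exactly $\Delta$ and multiplies it by $e^{-\Delta}$, for every input.*

*(c) Neuron 7 takes both signs, and deleting its outgoing synapse changes the input-output map. Yet its activity in $\mathcal W_\theta$ is proportional to that of no neuron of $\mathcal W_{\theta'}$ for $\theta'\neq\theta$.*

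*(d) The spectrum of $J$ changes with $\theta$, and the balanced value of every $C_p$ is strictly increasing in $\theta$.*

The construction is in Appendix C. One neuron fires in short bursts, separated by a refractory period that no input can override. Neuron 7 responds to a burst during this period, at a latency $\theta$. A third neuron integrates the response, but stays below threshold until the response is complete. The latency therefore never reaches the output.

This plasticity is local and preserves the input-output map, but it is not a Lax flow. Run toward smaller $\theta$, it lowers the balanced cost. So the switching hypothesis cannot simply be dropped from Propositions 2 and 3 or from Theorem 3.

## 7 Summary

We classified homogeneous recurrent networks up to short-horizon equivalence, with no assumptions on their weights, and prompt networks up to equivalence on all horizons. For irredundant networks, exact task preservation forces the reciprocal, multiplicative form of plasticity proposed in [1]. When such a network is strongly connected, synaptic balancing reaches the least $\ell_p$ cost, for $p\le2$, over all equivalent networks. It also reaches the least noise sensitivity under the conditions of Theorem 3(b).

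Two problems remain open. We have given sufficient conditions for a neuron to switch, but no general algorithm. We have also not classified all non-prompt networks on long horizons. Theorem 4 shows that such a classification must account for shifts in timing as well as linear changes of coordinates.

## Appendix A. The reachable set has interior in its span

We prove Theorem 1. The use of inputs of maximal rank goes back to Krener's accessibility argument for smooth systems [5]. Here we must also handle trajectories that rest on a threshold, and we use homogeneity to show that the tangent space is constant.

For $\chi_k\in[-1,1]$ put $A_\chi=A+\sum_k\chi_kd_k\ell_k$, and let $L$ bound the norms of all these matrices. The difference $\Delta$ of two trajectories $\tilde x$ and $x$ solves

$$\dot\Delta=A_{\tilde\chi(t)}\Delta+B(\tilde u-u). \tag{7}$$

Here $\tilde\chi_k$ is the difference quotient of $|\cdot|$ between $\ell_kx$ and $\ell_k\tilde x$. Where these two values coincide, we take $\tilde\chi_k=\operatorname{sgn}(\ell_kx)$, with $\operatorname{sgn}0=0$.

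Let $\Phi_u(x)$ be the state reached from $x$ under an input $u$ of duration $T$, and put $E(u)=\Phi_u(0)$. Gronwall's inequality gives

$$\|\Phi_u(\tilde x)-\Phi_u(x)-(\tilde x-x)\|\le(e^{LT}-1)\,\|\tilde x-x\|, \tag{8}$$

whatever the amplitude of $u$.

### A.1 Regular variations

Let $u$ and $w$ be inputs on $[0,T]$. Let $x$ be the trajectory of $u$ from rest, and put $\chi_k(t)=\operatorname{sgn}(\ell_kx(t))$. The *variation* of $w$ at $u$ is the solution of

$$\dot\xi=A_{\chi(t)}\xi+Bw,\qquad\xi(0)=0. \tag{9}$$

Call $w$ *regular at $u$* if, for each $k$, we have $\ell_k\xi(t)=0$ at almost every time at which $\ell_kx(t)=0$. The endpoints $\xi(T)$ of regular variations form a linear subspace $\mathcal T(u)$.

**Lemma A.1.** *Let $w$ be regular at $u$. Suppose that measurable functions $\chi^n_k:[0,T]\to[-1,1]$ converge to $\chi_k$ wherever $\ell_kx\neq0$. Then the solutions $\xi^n$ of (9), with $\chi^n$ in place of $\chi$, converge uniformly to $\xi$.*

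*Consequently, if $w_1,\dots,w_d$ are regular at $u$, the map $\eta\mapsto E(u+\sum_i\eta_iw_i)$ is differentiable at $0$, with partial derivatives $\xi_i(T)$.*

*Proof.* We have

$$\frac{d}{dt}(\xi^n-\xi)=A_{\chi^n}(\xi^n-\xi)+\sum_k(\chi_k^n-\chi_k)\,d_k\,\ell_k\xi.$$

The last sum is bounded, and by regularity it tends to zero almost everywhere. Dominated convergence and Gronwall's inequality give the first claim.

By (7), the change in the trajectory caused by $\eta$ is $\sum_i\eta_i\xi_i^\eta$, where $\xi_i^\eta$ solves (9) for $w_i$ with the difference quotients in place of $\chi$. As $\eta\to0$, these quotients tend to $\chi_k$ wherever $\ell_kx\neq0$. So $\xi_i^\eta\to\xi_i$, which is the second claim. ∎

**Lemma A.2.** *Let $U$ be a finite-dimensional space of inputs on $[0,T]$. For almost every $u\in U$, every $w\in U$ is regular at $u$.*

*Proof.* The function $f_k(t,u)=\ell_kx(t;u)$ is continuous, and Lipschitz in $u$. A Lipschitz function has derivative zero at each Lebesgue density point of its zero set. Consider the Borel set of pairs $(t,u)$ at which $f_k=0$ but $f_k(t,\cdot)$ does not have derivative zero. Its section at each $t$ is null. By Fubini's theorem, its section at almost every $u$ is null.

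Fix a $u$ with this property for all $k$, and fix $w\in U$. The quotients $\zeta^\varepsilon=(x(\cdot\,;u+\varepsilon w)-x(\cdot\,;u))/\varepsilon$ are uniformly bounded. By (7),

$$\dot\zeta^\varepsilon=A_\chi\zeta^\varepsilon+Bw+\sum_k(\tilde\chi^\varepsilon_k-\chi_k)\,d_k\,\ell_k\zeta^\varepsilon.$$

Where $\ell_kx\ne0$, the factor $\tilde\chi_k^\varepsilon-\chi_k$ vanishes for small $\varepsilon$. At almost every other time, $\ell_k\zeta^\varepsilon\to0$ by the choice of $u$. As before, it follows that $\zeta^\varepsilon\to\xi$ uniformly. Hence $\ell_k\xi=0$ at almost every zero of $\ell_kx$. ∎

### A.2 Proof of Theorem 1(a)

Let $d(T)$ be the largest dimension of $\mathcal T(u)$ over inputs of duration $T$. Inserting an initial period of rest shows that $d(T)$ is nondecreasing. Choose $T_0$ so that, for $0<T\le2T_0$, the number $d(T)$ equals a constant $d$ and $R_T$ spans $V$. For such durations, Lemma A.1 gives $\mathcal T(u)\subset V$.

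Let $u$ have duration $T\le T_0$, with $\dim\mathcal T(u)=d$. We claim that

$$\operatorname{dist}\big(v,\mathcal T(u)\big)\le(e^{LT}-1)\,\|v\|\qquad\text{for every }v\in R_{T_0}. \tag{10}$$

We may assume $v\ne0$. Write $v=E(u_0)$, with $u_0$ of duration $T_0$. Choose $w_1,\dots,w_d$, regular at $u$, whose variations end at a basis of $\mathcal T(u)$. Let $u'\frown u''$ denote $u'$ followed by $u''$, and set

$$U=\{(\varepsilon u_0)\frown\tilde u:\ \varepsilon\in\mathbb R,\ \tilde u\in\operatorname{span}(u,w_1,\dots,w_d)\}.$$

By Lemma A.2 there are inputs $u^n=(\varepsilon_nu_0)\frown\tilde u_n$ at which all of $U$ is regular, with $\varepsilon_n>0$, $\varepsilon_n\to0$ and $\tilde u_n\to u$. During the second stage, their trajectories converge uniformly to that of $u$. We examine two kinds of variation at $u^n$.

*The directions $0\frown w_i$.* These variations vanish during the first stage. By Lemma A.1, their endpoints converge to the chosen basis of $\mathcal T(u)$. For large $n$ the endpoints are independent. They therefore span $\mathcal T(u^n)$, whose dimension is at most $d$. Thus $\mathcal T(u^n)\to\mathcal T(u)$.

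*The direction $u_0\frown0$.* During the first stage, the trajectory is $\varepsilon_nx(\cdot\,;u_0)$, which has the same signs as $x(\cdot\,;u_0)$. Since $F(x)=A_\chi x$ when $\chi_k=\operatorname{sgn}(\ell_kx)$, the variation is $x(\cdot\,;u_0)$ itself. It equals $v$ at the end of this stage. During the second stage it solves a homogeneous linear equation with coefficient of norm at most $L$. Its endpoint lies in $\mathcal T(u^n)$ and is within $(e^{LT}-1)\|v\|$ of $v$.

Letting $n\to\infty$ proves (10).

Now fix a basis of $V$ consisting of vectors in $R_{T_0}$. For small $T$, (10) shows that $\mathcal T(u)$ contains vectors so close to this basis that they are independent. Hence $d=\dim V$.

For every $T\le T_0$, and $u$ and $w_i$ as above, the continuous map $\eta\mapsto E(u+\sum_i\eta_iw_i)$ from $\mathbb R^d$ to $V$ therefore has an invertible derivative at $0$. By the standard consequence of Brouwer's fixed point theorem, its image contains a neighborhood of $E(u)$ in $V$. ∎

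### A.3 Proof of Theorem 1(b)

All interiors are taken in $V$. Let $P$ be a linear projection onto $V$. Trajectories from rest of duration at most $T_0$ lie in $V$, so they solve $\dot x=P(F(x)+Bu)$. The flow maps of this Lipschitz equation are homeomorphisms of $V$. An input of duration $t$ therefore maps $\operatorname{int}R_s$ into $\operatorname{int}R_{s+t}$ whenever $s+t\le T_0$. These interiors are also closed under positive scaling.

Let $\ell$ be switching and $T\le T_0$. Choose $v_0\in\operatorname{int}R_{T/3}$, and inputs $u_\pm$ of duration $T/3$ with $\pm\ell E(u_\pm)>0$. For small $\varepsilon>0$, the point $v_1=\Phi_{u_+}(\varepsilon v_0)$ lies in $\operatorname{int}R_{2T/3}$ and has $\ell v_1>0$.

For small $\varepsilon'>0$, the trajectory from $\varepsilon'v_1$ under $u_-$ ends with $\ell<0$. It stays in $\operatorname{int}R_T$, and $\ell$ vanishes somewhere along it. ∎

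## Appendix B. Networks with a full-dimensional core

**Lemma B.1.** *In a reduced system, any two distinct initial states produce different outputs on $[0,T]$ for some input, whatever $T>0$.*

*Proof.* Let $Z_T$ be the span of the differences $a-b$, over pairs of states that produce the same output on $[0,T]$ for all inputs. These subspaces grow as $T$ decreases, so they equal a fixed $Z$ for $T\le T_1$. It suffices to show that $Z$ is hidden. Clearly $OZ=0$.

Call a sign pattern $\chi$, with entries $\pm1$, *available* if it occurs in $R_s$ for every $s>0$. There are finitely many patterns, so for small $s$ every such pattern occurring in $R_s$ is available. By Theorem 1 an available pattern exists, and for each $k$ there are two that differ only in position $k$.

Let $(a,b)$ be an indistinguishable pair for $T_1$. By homogeneity, so is $(\varepsilon a,\varepsilon b)$ for $\varepsilon>0$. Let $\chi$ be available, and take $u$ of duration $s<T_1$ such that $E(u)$ has pattern $\chi$. For small $\varepsilon$, both $a'=\Phi_u(\varepsilon a)$ and $b'=\Phi_u(\varepsilon b)$ have this pattern.

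Continue with zero input. The difference of the two trajectories stays in $Z$ for a while, so its derivative $A_\chi(a'-b')$ lies in $Z$. By (8), the vector $(a'-b')/\varepsilon$ is within $(e^{Ls}-1)\|a-b\|$ of $a-b$. Letting $s\to0$ gives $A_\chi(a-b)\in Z$. Hence $A_\chi Z\subset Z$.

Subtracting the matrices of two patterns that differ only in position $k$ gives $d_k\ell_kZ\subset Z$. So $\ell_kZ=0$ or $d_k\in Z$, for each $k$. It follows that $AZ\subset Z$ as well, and $Z$ is hidden. ∎

*Proof of Proposition 4.* (a) By Theorem 2 the cores are isomorphic, so both have dimension $N$. Identify the two state spaces by the isomorphism $M$. The networks then have the same $B$, $O$ and $F^\sharp$, and both follow this reduced system from rest on some interval $[0,T_0]$.

Let a common input, of any duration, lead them to states $a$ and $b$. For $s<T_0$, choose $u$ of duration $s$ with $v=E(u)\in\operatorname{int}R_s$. This interior is open in $\mathbb R^N$. Scale the first input by a small $\varepsilon>0$ and follow it by $u$. The resulting states $a'$ and $b'$ both lie in $R_s$.

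From these states, both networks follow the reduced system for a further time $T_0-s$, and their outputs agree for every input. By Lemma B.1, $a'=b'$. Applying (8) to each network, and dividing by $\varepsilon$, gives

$$\|a-b\|\le(e^{Ls}-1)(\|a\|+\|b\|),$$

where $L$ serves for both networks. Letting $s\to0$ shows that $a=b$.

(b) Return to the original coordinates. By (a), $F'(Mx)=MF(x)$ on $R_\infty=\bigcup_TR_T$. Since $V=\mathbb R^N$, the argument of A.3 applies with no restriction on durations. The interior of $R_\infty$ therefore meets each hyperplane $x_j=0$.

Because $MJe_j\ne0$, Lemma 1 forces some row of $M$ to be proportional to $e_j^{\mathsf T}$. This holds for every $j$, so after relabeling $M$ is a diagonal matrix $\Lambda$. Comparing the absolute-value terms, and then the linear terms, gives $J'|\Lambda|=\Lambda J$ and $\alpha J'\Lambda=\alpha\Lambda J$. No column of $J$ vanishes, so $\Lambda>0$. The isomorphism also matches the input and readout weights, which proves (b).

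For the last statement, consider the $2^N$ invertible diagonal matrices $D$ with entries $\alpha\pm\beta$. For almost every $J$, each linear system $(JD,W^{\rm in},W^{\rm out})$ is controllable and observable. On some open subset of $V$, the map $F^\sharp$ coincides with one of the maps $-I+JD$. So $JDV\subset V$, and controllability gives $V=\mathbb R^N$. A hidden subspace is invariant under $A^\sharp+\sum_{k\text{ switching}}d_k\ell_k$, which is again of the form $-I+JD$. By observability it is zero. ∎

## Appendix C. A local rule that shifts a neuron's latency

We prove Theorem 4. By homogeneity, multiplying $x$, $u$ and $y$ by $e^t$ removes the leak term from (1) without changing the weights. We work in these variables, and take all signals to vanish at negative times.

Write $r_i=\max(x_i,0)$, and put $\delta=0.01$ and $\omega=0.7$. The network $\mathcal W_\theta$ has output $y=x_1$ and dynamics

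$$\begin{aligned}
&\dot x_1=u+r_8,\\
&\dot x_2=r_1,\qquad \dot x_3=r_2,\qquad \dot x_4=(\delta^2-1)\,r_1+2r_2-2r_3,\\
&\dot x_5=r_4,\qquad \dot x_6=r_5,\qquad \dot x_7=(\delta^2-\theta^2)\,r_4+2\theta r_5-2r_6,\\
&\dot x_8=r_7+(\tfrac12\delta^2-\omega^2)\,r_4+2\omega r_5-2r_6 .
\end{aligned}$$

Strong connectivity and part (a) can be read off. Neurons 2, 3, 5 and 6 are nonnegative. With $Q_c(t)=\delta^2-(t-c)^2$, and $*$ denoting causal convolution, we therefore have

$$x_4=Q_1*r_1,\qquad x_7=Q_\theta*r_4,\qquad x_8=Q_\omega*r_4+\int_0^tr_7-\frac{\delta^2}{2}\int_0^tr_4. \tag{11}$$

In the first three steps, $r_1$ is an arbitrary continuous nonnegative signal, and (11) defines the others.

**Step 1: neuron 4 has a refractory period.** We claim that

$$\text{no two times at which }r_4>0\text{ differ by an amount in }[2\delta,\,1-\delta]. \tag{12}$$

Suppose that $x_4(t)>0$ and $x_4(t')>0$, with $0<t'-t\le1-\delta$. For $s\in[t,t']$ we have $Q_1(t'-s)\le0$. Hence both

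$$\int_0^tQ_1(t-s)\,r_1(s)\,ds\qquad\text{and}\qquad\int_0^tQ_1(t'-s)\,r_1(s)\,ds$$

are positive. Let $\bar s$ be the mean of the probability measure proportional to $r_1(s)\,ds$ on $[0,t]$. By Jensen's inequality, $|t-1-\bar s|<\delta$ and $|t'-1-\bar s|<\delta$. So $t'-t<2\delta$.

**Step 2: $\theta$ is an exact delay.** For every real $\tau$,

$$x_7(\tau+\theta)=\int_{-\infty}^{\tau+\theta}\big(\delta^2-(\tau-s)^2\big)\,r_4(s)\,ds.$$

If this is positive for one $\theta\in[0.2,0.4]$, then $r_4>0$ somewhere within $\delta$ of $\tau$. By (12), $r_4$ vanishes on $[\tau+0.2,\tau+0.4]$, so the integral is the same for all these $\theta$. Thus

$$r_7(t)=f(t-\theta)$$

for a function $f$ that does not depend on $\theta$. Moreover, $f(\tau)>0$ only if $r_4>0$ somewhere within $\delta$ of $\tau$.

**Step 3: the rate of neuron 8 does not depend on $\theta$.** We have $r_7\le\max(Q_\theta,0)*r_4$, and $\max(Q_\theta,0)$ has integral $\frac43\delta^3\le\frac12\delta^2$. So (11) gives $x_8\le Q_\omega*r_4$.

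Suppose that $x_8(t)>0$ for one value of $\theta$. Then $r_4(s)>0$ for some $s$ within $\delta$ of $t-0.7$. If $f$ were positive somewhere in $[t-0.4,t-0.2]$, there would be an $s'$ with $r_4(s')>0$ and $0.28<s'-s<0.52$, contrary to (12). Hence

$$\int_0^tr_7=\int_{-\infty}^{t-\theta}f$$

is the same for all $\theta\in[0.2,0.4]$, and so is $x_8(t)$. It follows that $r_8$ does not depend on $\theta$.

**Step 4: equivalence.** Take a trajectory of $\mathcal W_\theta$. Keep $x_1,\dots,x_6$, and recompute $x_7$ and $x_8$ with $\theta'$ in place of $\theta$. By Step 3, $r_8$ is unchanged, so the equation for $x_1$ still holds. By uniqueness of solutions, this is the trajectory of $\mathcal W_{\theta'}$, and the outputs agree. Step 2 gives part (b), with the factor $e^{-\Delta}$ appearing when the leak is restored.

**Step 5: part (c).** Prescribe for $x_1$ a nonzero, smooth, nonnegative bump supported in $[0,\delta]$. This determines the other signals, and is produced by the input $u=\dot x_1-r_8$. By (11), $r_4$ is then a parabolic bump with some center $t_0$ and half-width at most $\delta$. Its variance is at most $\delta^2/5$. Hence $x_7(t_0+\theta)>0$ and $x_8(t_0+\omega)>0$, while $x_7<0$ at large times.

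Suppose that deleting the synapse from 7 to 8 left the output $x_1$ unchanged. Then $r_4$ and $r_8=\dot x_1-u$ would be unchanged too. But the positive number $x_8(t_0+\omega)$ would fall by $\int_0^{t_0+\omega}r_7>0$, a contradiction.

Under this input, $x_7$ changes sign exactly twice, at times symmetric about $t_0+\theta$ and within $\delta$ of it. In $\mathcal W_{\theta'}$, neurons 1, 2, 3, 5 and 6 do not change sign. Neurons 4 and 8 change sign only within $\delta$ of $t_0$ and $t_0+\omega$, respectively. The sign changes of neuron 7 are shifted by $\theta'-\theta$. None of these activities is proportional to $x_7$.

**Step 6: part (d).** Up to its starting point, the only closed walk of length four that uses a $\theta$-dependent synapse is $1\to4\to7\to8\to1$. Therefore

$$\operatorname{tr}J^4=\text{const}+4(\delta^2-1)(\delta^2-\theta^2),$$

and the spectrum changes with $\theta$. The magnitudes $|J_{74}|=\theta^2-\delta^2$ and $|J_{75}|=2\theta$ increase strictly with $\theta$. So $C_p(\pi_h\mathcal W_\theta)$ increases strictly for each $h$. Its minimum over $h$ is attained, by strong connectivity, and hence also increases strictly. ∎
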